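# Optimal Code Rate for Coded Distributed Computing over Packet Erasure Channels with a Fixed Transmission Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—In coded computation with an $(n,k)$ maximum distance separable (MDS) code, a task of $m$ inner products is completed once $k$ workers have each delivered $m/k$ packets. If packets are erased independently and each worker may transmit at most $\gamma$ times, the task can fail, and the best $k$ depends on the erasure probability $\epsilon$. We determine the form of this dependence for every fixed $n$, $m$ and $\gamma$, when $k$ divides $m$ and there is no deadline. The success curves of two dimensions cross at most once, and two integer comparisons decide whether they cross. The success probability is strictly unimodal in $k$. As $\epsilon$ grows from 0 to 1, the optimal $k$ moves upward through all admissible values between two explicit endpoints. Hence a worse channel never calls for more redundancy across workers. The main tool is a comparison theorem for compositions of two binomial tail functions. If one design has fewer packets per worker than another, and its number of spare transmissions is positive and no smaller, then their curves cross at most twice, whatever their numbers of workers and code dimensions. This bound is attained, and it fails without the assumption.

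**Index Terms**—Distributed computing, packet erasure channels, MDS codes, stochastic ordering

## I. Introduction

Distributed computing systems finish a large task by dividing it among many workers, and they must cope with workers whose results arrive late or never. Coded computation [1] addresses this by encoding $k$ subtasks into $n$, so that any $k$ results suffice. The choice of $k$ involves a trade-off: a small $k$ tolerates more missing workers, while a large $k$ gives each worker less to do.

This trade-off has mostly been studied through latency. The authors of [2] examine the expected run-time under several service time models. For exponential unit tasks they also prove one stochastic comparison, between the rate-1/2 code and the uncoded scheme. The joint choice of code rate and batch size is considered in [3]. Han, Sohn and Moon [4] add packet erasures to the model and derive the probability of successful computation when the number of transmissions is limited. A related division of redundancy between two levels is studied for storage arrays in [5], by approximation and simulation.

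The success probability in [4] is a composition of two binomial tail functions. Such functions have a long history in reliability theory, going back to [6]. The authors of [7] prove that a composition of two of them has at most one inflection point, and hence crosses the diagonal at most once. The inequality of Turner and Conway [8], refined in [9], compares the two orders of composing a series system with a parallel system. The same compositions are the distribution functions of the quantile-of-quantiles estimators in [10]. We are not aware of an earlier sharp crossing bound or dominance criterion for two compositions with general thresholds.

### A. Motivation

Plotting the success probability against $\epsilon$, the authors of [4, Sec. V] observe that some designs are better than others for all $\epsilon$, while other pairs exchange places. They then select $k$ numerically. This raises a structural question: *as the channel gets worse, in which direction does the best code rate move, and can it turn back?*

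More erasures make workers less reliable, which suggests lowering $k$. On the other hand, a larger $k$ shortens the message of each worker and leaves it more room for retransmission. The curves being compared are polynomials of degree $n\gamma$, so it is not evident that they cross only a few times.

### B. Contribution

We first compare two designs, which may differ in all their parameters. We assume that the second has fewer packets per worker, and a positive number of spare transmissions no smaller than that of the first. We prove that the curves cross at most twice, and give a necessary and sufficient condition for the second design to be better on every channel (Theorem 1). For equal workloads, the curves cross at most once and the comparison is decided completely (Theorem 2).

We then fix $n$, $m$ and $\gamma$, and let $k$ range over divisors of $m$. We prove that the success probability is strictly unimodal in $k$ (Theorem 3). We identify exactly which dimensions are optimal for some $\epsilon$, and show that they become optimal in increasing order (Theorem 4). All of these results are non-asymptotic.

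Two consequences extend known comparisons. The Turner–Conway inequality is extended from series and parallel systems to threshold systems. For negligible computation time and unlimited retransmissions, the comparison in [2] is extended to an exact criterion for any two code rates.

### C. Organization and Notations

Section II describes the model. Section III compares two designs, and Section IV studies the optimal $k$. Section V gives the two consequences, and Section VI concludes.

We write $F_{a,b}$ and $f_{a,b}$ for the distribution function and density of the $\mathrm{Beta}(a,b)$ law. For integers, $F_{a,b}(x)=\Pr[\mathrm{Bin}(a+b-1,x)\ge a]$. For $0<x<1$, the value $F_{a,b}(x)$ is strictly decreasing in $a$ and strictly increasing in $b$. Moreover, $1-F_{a,b}(x)=F_{b,a}(1-x)$, and as $x\to0$,

$$F_{a,b}(x)\sim C_{a,b}\,x^a,\qquad C_{a,b}=\frac{\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)}.$$

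We call a function $u$ on $(0,1)$ a *hump* if, for all $q_L<q<q_R$,

$$u(q_L)\ge0\ \text{ and }\ u(q_R)\ge0\quad\Longrightarrow\quad u(q)>0 .$$

A hump has at most two zeros.

## II. Problem Statement

We use the model of [4, Sec. V-A]. A matrix with $m$ rows is split into $k$ blocks and encoded by an $(n,k)$ MDS code, where $k=n$ is allowed. Each worker computes $r=m/k$ inner products and sends each in one packet, repeating a packet until it is received. Every transmission succeeds independently with probability $q=1-\epsilon\in(0,1)$, and a worker may transmit at most $\gamma\ge r$ times. The computation succeeds if at least $k$ workers deliver all their packets.

Put $b=n-k+1$ and $d=\gamma-r+1$. Thus $b-1$ is the number of spare workers and $d-1$ is the number of spare transmissions per worker. A worker succeeds with probability $F_{r,d}(q)$, so the probability of successful computation is

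$$P(q)=F_{k,b}\big(F_{r,d}(q)\big).\tag{1}$$

We call $D=(k,b,r,d)$ a *design*. The proofs use (1) for real parameters, so we allow any real $k,b,r,d\ge1$.

Three numbers describe the two ends of the curve:

$$m=kr,\qquad \Delta=bd,\qquad W=C_{k,b}\,C_{r,d}^{\,k}.$$

For integer parameters, the workload $m$ is the fewest deliveries that give success, and $\Delta$ is the fewest erasures that cause failure. Also, $W=\binom nk\binom\gamma r^k$ is the number of minimal successful patterns. From (1),

$$P\sim Wq^{m}\quad(q\to0),\qquad 1-P\sim \mathrm{const}\cdot\epsilon^{\Delta}\quad(\epsilon\to0),\tag{2}$$

with a positive constant. We are interested in the comparison of designs between these two ends.

## III. Comparison of Two Designs

Let $D_1,D_2$ be designs with success probabilities $P_1,P_2$. Our assumption is

$$r_2<r_1,\qquad d_2\ge d_1,\qquad d_2>1.\tag{H}$$

Nothing is assumed about $k_1,b_1,k_2,b_2$. Condition (H) holds whenever $r_2<r_1$ and $\gamma_2\ge\gamma_1$. It also holds when $r_2<r_1$ and both designs allow the same positive number of retransmissions.

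### A. Number of Crossings

We separate the two levels of (1) by means of the curves

$$h_{t,\beta}(x)=\big(1-(1-x)^\beta\big)^{1/t},\qquad t,\beta\ge1 .$$

These curves act as straight lines. Relative to them, the comparison of the workers is concave and the comparison of the masters is convex. Comparing distributions through a family of test curves is a classical idea [11], [12]. The point here is that one family serves both levels.

**Lemma 1.** Assume (H), and let $0<q_L<q_R<1$. There exist $t,\beta\ge1$ such that

$$F_{r_2,d_2}(q)-h_{t,\beta}\big(F_{r_1,d_1}(q)\big)$$

is zero at $q_L$ and $q_R$, and positive between them.

*Proof:* See Appendix B. ∎

**Lemma 2.** For all $k_1,b_1,k_2,b_2,t,\beta\ge1$, the set of $x\in(0,1)$ satisfying

$$F_{k_2,b_2}\big(h_{t,\beta}(x)\big)\ge F_{k_1,b_1}(x)$$

is an interval, possibly empty.

*Proof:* See Appendix C. ∎

Combining the two lemmas gives the following theorem.

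**Theorem 1.** Assume (H), and let $u=P_2-P_1$.

- (a) The function $u$ is a hump. In particular, the curves meet at most twice in $(0,1)$.
- (b) If $m_2\le m_1$ and $u(q_0)\ge0$ for some $q_0\in(0,1)$, then $u>0$ on $(0,q_0)$.
- (c) If $\Delta_2\ge\Delta_1$ and $u(q_0)\ge0$ for some $q_0\in(0,1)$, then $u>0$ on $(q_0,1)$.
- (d) We have $u>0$ on all of $(0,1)$ if and only if $m_2\le m_1$ and $\Delta_2\ge\Delta_1$.

*Proof:* Write $x(q)=F_{r_1,d_1}(q)$ and $y(q)=F_{r_2,d_2}(q)$. Suppose that $u(q_L)\ge0$ and $u(q_R)\ge0$, and take $h=h_{t,\beta}$ from Lemma 1. Since $y=h(x)$ at $q_L$ and $q_R$, the inequality of Lemma 2 holds at $x(q_L)$ and $x(q_R)$. It therefore holds between them. For $q_L<q<q_R$ we obtain

$$P_2(q)=F_{k_2,b_2}(y(q))>F_{k_2,b_2}\big(h(x(q))\big)\ge F_{k_1,b_1}(x(q))=P_1(q).$$

This proves (a).

For $\delta>0$, let $u_\delta$ be the difference obtained on replacing $k_1$ by $k_1+\delta$ and $b_2$ by $b_2+\delta$. Condition (H) is preserved, $u_\delta>u$, and $u_\delta\to u$ as $\delta\to0$. The replacement strictly increases $m_1$ and $\Delta_2$, and leaves $m_2$ and $\Delta_1$ unchanged.

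In case (b), (2) shows that $u_\delta>0$ near $0$. Since $u_\delta(q_0)>0$, part (a) gives $u_\delta>0$ on $(0,q_0]$. Hence $u\ge0$ there, and (a) makes the inequality strict on $(0,q_0)$. Part (c) follows in the same way from the end $q=1$.

If both inequalities in (d) hold, then $u_\delta$ is positive near both ends and hence everywhere. Thus $u\ge0$, and $u>0$ by (a). Conversely, if either inequality fails, then (2) shows that $u<0$ near one end. ∎

### B. Designs with Equal Workload

When both designs perform the same task, the comparison can be settled completely.

**Theorem 2.** Assume (H) and $m_1=m_2$, so that $k_1<k_2$. Exactly one of the following cases occurs.

- (i) $\Delta_2\ge\Delta_1$. Then $P_2>P_1$ for all $\epsilon\in(0,1)$.
- (ii) $W_1\ge W_2$. Then $P_1>P_2$ for all $\epsilon\in(0,1)$.
- (iii) $\Delta_2<\Delta_1$ and $W_1<W_2$. Then there is $\epsilon^*\in(0,1)$ such that $P_1>P_2$ for $\epsilon<\epsilon^*$ and $P_2>P_1$ for $\epsilon>\epsilon^*$.

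*Proof:* Case (i) is Theorem 1(d).

In case (ii), replace $b_1$ by $b_1+\delta$, which makes $W_1>W_2$. By (2), the resulting difference is negative near $q=0$. By Theorem 1(b), it is negative everywhere. Letting $\delta\to0$ gives $u\le0$, and Theorem 1(b) rules out a zero of $u$. The conclusions of (i) and (ii) are incompatible, so their conditions are too.

In case (iii), $u$ is positive near $q=0$ and negative near $q=1$. By Theorem 1(b), it has exactly one zero. ∎

*Remark 1:* For the same $n$, $m$ and $\gamma$, we have

$$\Delta_2-\Delta_1=(k_2-k_1)\Big(\frac{m(n+1)}{k_1k_2}-(\gamma+1)\Big).$$

Thus the larger dimension is better on every channel if and only if

$$k_1k_2\le \frac{m(n+1)}{\gamma+1}.$$

*Remark 2:* Suppose that $m$ is fixed, that $n$ depends on $k$ in any way, and that the number of spare transmissions is positive and nondecreasing in $k$. Then (H) holds for every pair $k_1<k_2$. By Theorem 1(b), once $k_2$ is at least as good as $k_1$, it is strictly better on every worse channel. Hence the optimal $k$ is nondecreasing in $\epsilon$ for all such families of designs.

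### C. Examples

We list designs here by $(n,k,\gamma,r)$.

*One crossing.* For $m=2$, compare replication $(2,1,3,2)$ with the uncoded design $(2,2,3,1)$. Direct expansion gives

$$P_2-P_1=\epsilon^3(1-\epsilon)^2(5\epsilon-2).$$

The uncoded design is better precisely when $\epsilon>2/5$.

*Two crossings.* Compare $(3,1,5,3)$ with $(3,2,5,2)$. The second design arises from the task $m=3$ by padding with a zero row. Here $m_2=4>m_1=3$ and $\Delta_2=8<\Delta_1=9$, so $P_2<P_1$ near both ends. At $q=1/2$, however,

$$P_2=\frac{1859}{2048}>\frac78=P_1 .$$

Thus Theorem 1(a) is sharp, and equal workloads are needed in Theorem 2. When $m_2>m_1$ and $\Delta_2<\Delta_1$, Theorem 1 does not decide whether the curves meet.

*Three crossings without (H).* Compare $(5,3,7,4)$ with $(11,6,3,2)$. Both have $m=12$, and $d_2<d_1$. Since $W_2=336798<W_1=428750$, we have $u<0$ near $q=0$. All four beta laws involved are symmetric, so $u(1-q)=-u(q)$. Moreover,

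$$u'(1/2)=\frac{693}{256}\cdot\frac32-\frac{15}{8}\cdot\frac{35}{16}=-\frac{21}{512}<0 .$$

Hence $u$ changes sign at least three times.

## IV. Optimal Code Dimension

We now fix $n$, $m$ and $\gamma$, and write

$$P_k=F_{k,\,n+1-k}\big(F_{m/k,\,\gamma+1-m/k}(q)\big),\qquad \max(1,m/\gamma)\le k\le\min(n,m).$$

We call $k$ *admissible* if it lies in this range and is an integer dividing $m$. Any two values $k_1<k_2$ in the range satisfy (H).

### A. Unimodality

The single-crossing property fixes the direction in which the optimum moves. To show that the optimum skips no value, we also need the shape of $P_k$ as a function of $k$.

**Theorem 3.** For every $\epsilon\in(0,1)$ and all real $k_1<k_2<k_3$ in the above range,

$$P_{k_2}>\min\{P_{k_1},P_{k_3}\}.$$

*Proof:* See Appendix D. ∎

*Remark 3:* An admissible $k$ that is at least as good as its admissible neighbors is therefore optimal, and it can be found by bisection. Also, the dimensions that meet a constraint $P_k\ge1-\delta$ are consecutive among the admissible ones.

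### B. Dependence on the Erasure Probability

Assume that an admissible $k$ exists. Among the admissible values, let $k_-$ be the largest maximizer of

$$\Delta(k)=(n+1-k)\Big(\gamma+1-\frac mk\Big),$$

and let $k_+$ be the smallest maximizer of

$$W(k)=\binom nk\binom{\gamma}{m/k}^{k}.$$

**Theorem 4.** We have $k_-\le k_+$. Let $\kappa_1<\dots<\kappa_s$ be the admissible values in $[k_-,k_+]$. There are thresholds

$$0=\epsilon_0<\epsilon_1<\dots<\epsilon_s=1$$

such that $\kappa_j$ is the unique optimal admissible dimension for $\epsilon_{j-1}<\epsilon<\epsilon_j$. For $1\le j<s$, the threshold $\epsilon_j$ is the unique root of $P_{\kappa_j}=P_{\kappa_{j+1}}$ in $(0,1)$. No other admissible dimension is optimal for any $\epsilon\in(0,1)$.

*Proof:* By Theorem 2(i), $k_-$ is strictly better than every smaller admissible value for all $\epsilon$. By (2), it is strictly better than every larger one for small $\epsilon$. Similarly, $k_+$ is strictly better than every larger admissible value for all $\epsilon$, by Theorem 2(ii). By (2), it is strictly better than every smaller one for $\epsilon$ near 1. Hence $k_-\le k_+$, and every optimum lies in $[k_-,k_+]$.

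For small $\epsilon$ the unique optimum is $\kappa_1$, so Theorem 3 gives $P_{\kappa_1}>\dots>P_{\kappa_s}$. For $\epsilon$ near 1 this order is reversed. By Theorem 2, each pair $\kappa_j,\kappa_{j+1}$ therefore crosses exactly once, at a point $\epsilon_j$, and $\kappa_{j+1}$ is better to the right of that point.

Let $j\le s-2$. At $\epsilon_j$ we have $P_{\kappa_j}=P_{\kappa_{j+1}}$, so Theorem 3 forces $P_{\kappa_{j+2}}<P_{\kappa_{j+1}}$. This means that $\epsilon_j<\epsilon_{j+1}$. Consequently, on $(\epsilon_{j-1},\epsilon_j)$ the sequence $P_{\kappa_i}$ increases strictly up to $i=j$ and decreases strictly afterwards. ∎

As an illustration, take the parameters $n=40$, $m=120$, $\gamma=8$ used in [4].

| admissible $k$ | 15 | 20 | 24 | 30 | 40 |
|---|---|---|---|---|---|
| $\Delta(k)$ | 26 | 63 | **68** | 55 | 6 |
| $\log_{10}W(k)$, rounded | 11 | 40 | 53 | 64 | **70** |

As the channel gets worse, the optimal dimension is first 24, then 30, and finally 40. The dimensions 15 and 20 are worse than 24 on every channel.

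## V. Consequences for Threshold Systems and Latency

### A. Order of the Two Levels

Exchanging the two levels of a design changes neither $m$ nor $\Delta$. Theorem 1(d) determines the better order when one level has the larger threshold and no more spare components than the other.

**Corollary 1.** Let $a>c\ge1$ and $d\ge b\ge1$, with $d>1$. Then for all $q\in(0,1)$,

$$F_{a,b}\big(F_{c,d}(q)\big)>F_{c,d}\big(F_{a,b}(q)\big).$$

*Proof:* Apply Theorem 1(d) to $D_1=(c,d,a,b)$ and $D_2=(a,b,c,d)$. ∎

The case $b=c=1$ is the Turner–Conway inequality $(1-q^a)^d+(1-(1-q)^d)^a>1$ [8], [9]. For another case, consider an $n\times n$ matrix of independent $\mathrm{Bernoulli}(q)$ entries, and let $n\ge k>r\ge1$. It is strictly more likely to have at least $k$ rows with at least $r$ ones each than to have at least $r$ rows with at least $k$ ones each.

### B. Latency with Unlimited Retransmissions

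Suppose now that retransmissions are unlimited, that each transmission takes an independent exponential time of rate $\mu_2$, and that computation takes no time. As shown in [4], a worker then needs an Erlang time with shape $r$ and rate $(1-\epsilon)\mu_2$. The run-time $T_k$ therefore satisfies

$$\Pr[T_k\le\tau]=F_{k,b}\big(\Pr[\mathrm{Poisson}(\lambda)\ge r]\big),\qquad\lambda=(1-\epsilon)\mu_2\tau.\tag{3}$$

Define $w(k)=\binom nk\big/\big((m/k)!\big)^k$.

**Corollary 2.** In this setting, let $k_1<k_2\le n$ be divisors of $m$. If $w(k_1)\ge w(k_2)$, then $T_{k_1}$ is stochastically no larger than $T_{k_2}$. Otherwise, $\Pr[T_{k_2}\le\tau]-\Pr[T_{k_1}\le\tau]$ changes sign exactly once as $\tau$ increases, from positive to negative.

*Proof:* Expression (3) is the limit of (1) as $\gamma\to\infty$ with $q=\lambda/\gamma$. By Theorem 1(b), the difference cannot be negative at one $\lambda$ and positive at a larger one.

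As $\lambda\to0$, (3) is asymptotic to $w(k)\lambda^m$. As $\lambda\to\infty$, its complement is $e^{-(b+o(1))\lambda}$, and $b_1>b_2$. This proves the claim when $w(k_1)\ne w(k_2)$. In the case of equality, apply the same argument with $b_1+\delta$ in place of $b_1$, and let $\delta\to0$. ∎

For $m=n$, $k_1=n/2$ and $k_2=n$, the criterion reads $\binom{n}{n/2}\ge2^{n/2}$, which always holds. This special case is [2, Theorem 5].

## VI. Concluding Remarks

We studied how the most reliable code dimension depends on the erasure probability when the number of workers, the workload and the transmission budget are fixed. Among divisors of the workload, the optimum moves monotonically from the maximizer of $\Delta$ to the maximizer of $W$, and takes every admissible value between them. The proof rests on a sharp two-crossing theorem for designs that satisfy (H).

Our results do not cover deadlines that include a random computation time. They also leave open the maximal number of crossings when (H) fails, as it does when the budget is proportional to the subtask size. Systems with three or more levels are another natural subject for further work.

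## Appendix A: Two Auxiliary Propositions

For $a,b>0$ and $z\ge0$, define

$$\eta_{a,b}(z)=\Big(\int_0^1(1+zw)^{a-1}(1-w)^{b-1}\,dw\Big)^{-1}.$$

Let $z=(1-q)/q$. Substituting $s=q+(1-q)w$ in $\int_q^1f_{a,b}(s)\,ds$ gives the first identity below. The second follows from the first and $F_{a,b}(q)=1-F_{b,a}(1-q)$:

$$\frac{(1-q)f_{a,b}(q)}{1-F_{a,b}(q)}=\eta_{a,b}(z),\qquad \frac{(1-q)f_{a,b}(q)}{F_{a,b}(q)}=z\,\eta_{b,a}(1/z).\tag{4}$$

The next statement is a beta analogue of the convexity of the normal hazard rate [13].

**Proposition 1.** On $z>0$, both $\eta_{a,b}(z)$ and $z\,\eta_{a,b}(1/z)$ are strictly convex if $a>1$, affine if $a=1$, and strictly concave if $a<1$.

*Proof:* Write $\eta=\eta_{a,b}$. Since $(z\eta(1/z))''=z^{-3}\eta''(1/z)$, it suffices to treat $\eta$. For $a=1$ it is constant.

In the first identity of (4), the numerator is proportional to $z^b(1+z)^{-(a+b-1)}$. The logarithmic derivative of the denominator with respect to $z$ is $\eta/(z(1+z))$. Hence

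$$z(1+z)\,\eta'=\eta\,\big(b-(a-1)z-\eta\big).$$

Differentiating twice shows that, at any $z>0$ where $\eta''=0$,

$$z(1+z)\,\eta'''=-2\eta'\,(a+\eta').\tag{5}$$

Expanding the defining integral at $z=0$ gives

$$\eta'(0)=-\frac{b(a-1)}{b+1},\qquad \eta''(0)=\frac{2b(a-1)(a+b)}{(b+1)^2(b+2)}.$$

Let $a>1$. Then $\eta''(0)>0$, and the integral shows that $\eta'<0$ everywhere. Suppose that $\eta''$ has a first positive zero $z_0$. Then $\eta'''(z_0)\le0$. However, $-a<\eta'(0)<\eta'(z_0)<0$, so (5) gives $\eta'''(z_0)>0$. This is a contradiction.

Let $a<1$. Then $\eta''(0)<0$ and $\eta'>0$ everywhere. At a first positive zero of $\eta''$ we would have $\eta'''\ge0$, whereas (5) gives $\eta'''<0$. ∎

The second proposition is a sign-counting argument of the usual kind [11].

**Proposition 2.** Let $g$ be continuous on $[0,1]$, with $g(0)=g(1)=0$. Suppose that $g'=A-B$ on $(0,1)$, where $A$ and $B$ are smooth and positive. Put $L=\log(A/B)$, and suppose that

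$$(1-q)L'(q)=\varphi(z(q)),$$

where $z$ is continuous and strictly monotone, and $\varphi$ is strictly convex or affine. If $\varphi\equiv0$, then $g\equiv0$. Otherwise, $g$ is a hump.

*Proof:* The sign of $g'$ is that of $L$. If $\varphi\equiv0$, this sign is constant, and the boundary values force $g\equiv0$.

Otherwise, $L'$ has at most two zeros and has the signs $+,-,+$ on three consecutive intervals, some of which may be empty. Apart from finitely many zeros, $L$ then has the signs $-,+,-,+$ on four consecutive intervals, again possibly empty.

Thus there are $0\le s_1\le s_2\le s_3\le1$ such that $g$ is strictly decreasing on $[0,s_1]$ and $[s_2,s_3]$, and strictly increasing on $[s_1,s_2]$ and $[s_3,1]$. The boundary values give $g<0$ on $(0,s_1]$ and on $[s_3,1)$.

If $g(q_L)\ge0$ and $g(q_R)\ge0$, both points therefore lie in $[s_1,s_3]$. On this interval $g$ rises strictly and then falls strictly. Hence $g(q)>\min\{g(q_L),g(q_R)\}\ge0$ for $q_L<q<q_R$. ∎

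## Appendix B: Proof of Lemma 1

Write $x=F_{r_1,d_1}(q)$ and $y=F_{r_2,d_2}(q)$. By (H), $0<x<y<1$. The function

$$g_{t,\beta}(q)=y^t+(1-x)^\beta-1$$

has the same sign as $y-h_{t,\beta}(x)$, and vanishes at $q=0$ and $q=1$. Its derivative is $A-B$, where

$$A=t\,y^{t-1}f_{r_2,d_2}(q),\qquad B=\beta(1-x)^{\beta-1}f_{r_1,d_1}(q).$$

With $z=(1-q)/q$ and $L=\log(A/B)$, the identities (4) give

$$(1-q)L'=(t-1)\,z\,\eta_{d_2,r_2}(1/z)+(\beta-1)\,\eta_{r_1,d_1}(z)+(r_2-r_1)z+d_1-d_2 .$$

We have $d_2>1$ and $r_1>1$. By Proposition 1, the right side is strictly convex in $z$ unless $t=\beta=1$. In that case it is affine with nonzero slope. By Proposition 2, $g_{t,\beta}$ is a hump for all $t,\beta\ge1$.

It remains to place its zeros at $q_L$ and $q_R$. Let $x_R,y_R$ be the values of $x,y$ at $q_R$, and define

$$t_0=\frac{\log x_R}{\log y_R}>1,\qquad \beta(t)=\frac{\log(1-y_R^{\,t})}{\log(1-x_R)},\quad 1\le t\le t_0 .$$

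Then $\beta(t)\ge1$, $\beta(t_0)=1$, and $g_{t,\beta(t)}(q_R)=0$. We examine the sign at $q_L$ for the two extreme values of $t$.

First let $t=1$. As $q\to0$, the term $y$ is of order $q^{r_2}$, while $1-(1-x)^{\beta(1)}$ is of the smaller order $q^{r_1}$. Thus $g_{1,\beta(1)}$ is positive near $0$. Since it is a hump that vanishes at $q_R$, it is positive at $q_L$.

Next let $t=t_0$. We claim that $g_{t_0,1}(q_L)\le0$. If not, then for $t$ slightly larger than $t_0$, the function $g_{t,1}=y^t-x$ is positive at $q_L$ and negative at $q_R$. These two signs persist when $d_2$ is slightly increased. After the increase, (H) still holds and $d_2>d_1$. Then $1-y^t$ is of order $\epsilon^{d_2}$ and $1-x$ is of order $\epsilon^{d_1}$, so $y^t-x$ is positive near $q=1$. This contradicts the hump property and proves the claim.

By continuity, some $t\in(1,t_0]$ satisfies $g_{t,\beta(t)}(q_L)=0$. The hump $g_{t,\beta(t)}$ then vanishes at $q_L$ and $q_R$, and is positive between them. ∎

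## Appendix C: Proof of Lemma 2

Write $h=h_{t,\beta}$ and $g(x)=F_{k_2,b_2}(h(x))-F_{k_1,b_1}(x)$. Then $g(0)=g(1)=0$ and $g'=A-B$, with $A=f_{k_2,b_2}(h)\,h'$ and $B=f_{k_1,b_1}$. Since $h'=(\beta/t)\,h^{1-t}(1-x)^{\beta-1}$, the function $L=\log(A/B)$ is

$$L=\mathrm{const}+(k_2-t)\log h+(b_2-1)\log(1-h)+(\beta-b_1)\log(1-x)-(k_1-1)\log x .$$

Introduce the strictly decreasing variable

$$z=\frac{(1-x)^\beta}{1-(1-x)^\beta},$$

for which $h=(1+z)^{-1/t}$ and $1-x=(1+1/z)^{-1/\beta}$. Using $\eta_{a,1}(z)=az/((1+z)^a-1)$, we obtain

$$(1-x)(\log h)'=\frac{\beta z}{t},\qquad (1-x)\big(\log(1-h)\big)'=-\beta\,\eta_{1/t,1}(z),$$

$$\frac{1-x}{x}=\beta z\,\eta_{1/\beta,1}(1/z).$$

Therefore

$$(1-x)L'=\beta\Big(\frac{k_2}{t}-1\Big)z+b_1-\beta-\beta(b_2-1)\,\eta_{1/t,1}(z)-\beta(k_1-1)\,z\,\eta_{1/\beta,1}(1/z).$$

Since $1/t\le1$ and $1/\beta\le1$, Proposition 1 shows that the right side is strictly convex or affine in $z$. By Proposition 2, $g$ is a hump or is identically zero. In either case, $\{x\in(0,1):g(x)\ge0\}$ is an interval. ∎

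## Appendix D: Proof of Theorem 3

Put $N=n+1$, $M=\gamma+1$ and $\Lambda(x)=\log(x/(1-x))$. Below, a derivative in $r$ or $k$ acts on both subscripts. For $0<x<1$, define

$$G_r(x)=-r\,\partial_rF_{r,M-r}(s)\Big|_{s=F^{-1}_{r,M-r}(x)},\qquad V_k(x)=-\frac{k\,\partial_kF_{k,N-k}(x)}{f_{k,N-k}(x)} .$$

The function $G$ measures what a worker gains from a larger $k$, and $V$ measures what the master loses. With $x=F_{m/k,M-m/k}(q)$, the chain rule gives

$$k\,\frac{\partial P_k}{\partial k}=f_{k,N-k}(x)\,\Phi(k,x),\qquad \Phi(k,x)=G_{m/k}(x)-V_k(x).\tag{6}$$

### A. Gain at the Worker

**Proposition 3.** For fixed $x$, $G_r(x)$ is nondecreasing in $r\in(1,\gamma)$.

*Proof:* Let $U\sim\mathrm{Beta}(r,M-r)$ and $Z_r=r(\Lambda(U)-\mathbb E\Lambda(U))$. We have $\partial_r\log f_{r,M-r}=\Lambda-\mathbb E\Lambda(U)$. Hence $-G_r(x)$ is the integral of $Z_r$ over its lower tail of probability $x$. Equivalently,

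$$G_r(x)=\min_{c\in\mathbb R}\big\{\mathbb E(c-Z_r)^+-cx\big\}.\tag{7}$$

The variable $\Lambda(U)$ has the law of $\log Y_r-\log Y_{M-r}$, where the two terms are independent and $Y_a$ is gamma with shape $a$. The Weierstrass product gives, for $s>-a$,

$$\mathbb E\,e^{s(\log Y_a-\mathbb E\log Y_a)}=\prod_{j\ge0}\frac{e^{s/(a+j)}}{1+s/(a+j)}$$

(see also [14]). Consequently, with independent unit exponential variables $E_j$ and $\tilde E_j$,

$$Z_r\overset{d}{=}\sum_{j\ge0}\frac{r}{M-r+j}\,(\tilde E_j-1)+\sum_{j\ge0}\frac{r}{r+j}\,(1-E_j),$$

where the series converge in $L^2$. Every coefficient is nonnegative and nondecreasing in $r$.

If $\xi$ is centered and independent of $Y$, then $\theta\mapsto\mathbb E(c-Y-\theta\xi)^+$ is convex and has a minimum at $\theta=0$. It is therefore nondecreasing for $\theta\ge0$. Apply this to one term at a time in the partial sums, and pass to the limit. It follows that $\mathbb E(c-Z_r)^+$ is nondecreasing in $r$ for every $c$, and (7) gives the claim. ∎

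### B. Loss at the Master

**Proposition 4.** For fixed $x$, $V_k(x)$ is strictly increasing in $k\in(1,n)$.

*Proof:* Write $f=f_{k,N-k}$, $V=V_k$ and $\nu=\int_0^1\Lambda f$. A prime denotes $\partial_x$ and a dot denotes $\partial_k$. Then $\dot f=(\Lambda-\nu)f$, and

$$f(x)V(x)=k\int_0^x(\nu-\Lambda)f=-k\int_x^1(\nu-\Lambda)f.\tag{8}$$

Define

$$Q(x)=\frac{V(x)}{x(1-x)}+\Lambda(x),\qquad c=\nu+k\dot\nu .$$

We first determine the sign pattern of $Q-c$. The function

$$J=f\,x(1-x)(Q-c)=fV-f\,x(1-x)(c-\Lambda)$$

tends to zero at both ends of $(0,1)$. From (8) and $(f\,x(1-x))'=(k-Nx)f$, we get

$$J'=f\,\big[k(\nu-c)+1+Nx(c-\Lambda(x))\big].$$

The bracket is strictly concave, because $x\Lambda(x)$ is strictly convex. So $J$ strictly decreases, increases and decreases on three consecutive intervals, some of which may be empty. Given its boundary values, $J$ is negative to the left of some point of $[0,1]$ and positive to the right of it. The same holds for $Q-c$.

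Next, $f\dot V=\partial_k(fV)-(\Lambda-\nu)fV$. Differentiating in $x$ and using (8),

$$\begin{aligned}(f\dot V)'&=\big[(\nu-\Lambda)+k\dot\nu-k(\nu-\Lambda)^2\big]f-\frac{fV}{x(1-x)}+k(\nu-\Lambda)^2f\\&=f\,(c-Q).\end{aligned}$$

By (8), $f\dot V$ is $O(x^k\log^2x)$ near $0$ and $O((1-x)^{N-k}\log^2(1-x))$ near $1$. It therefore starts at zero, rises strictly, and falls strictly back to zero. Hence $\dot V>0$ on $(0,1)$. ∎

### C. Completion of the Proof

By Propositions 3 and 4, $\Phi(k,x)$ is strictly decreasing in $k$ for fixed $x$. We also claim that, for $k$ in the interior of its range and $x_1<x_2$,

$$\Phi(k,x_1)<0\quad\Longrightarrow\quad\Phi(k,x_2)\le0.\tag{9}$$

Suppose instead that $\Phi(k,x_1)<0<\Phi(k,x_2)$. Choose $q_1<q_2$ with $F_{m/k,M-m/k}(q_i)=x_i$. By (6), for small $\delta>0$ the difference $P_{k+\delta}-P_k$ is negative at $q_1$ and positive at $q_2$. This contradicts Theorem 1(b), and proves (9).

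Now fix $q$, and take interior points $k_1<k_2$ with $\partial_kP_k\le0$ at $k_1$. Let $x_i=F_{m/k_i,M-m/k_i}(q)$, so that $x_1<x_2$. For any $k\in(k_1,k_2)$,

$$\Phi(k,x_1)<\Phi(k_1,x_1)\le0 .$$

By (9), $\Phi(k,x_2)\le0$, and therefore $\Phi(k_2,x_2)<0$. By (6), $\partial_kP_k<0$ at $k_2$.

Thus the derivative is strictly negative after any point at which it is nonpositive. It follows that $P_k$ is strictly increasing and then strictly decreasing in $k$, where either part may be empty. ∎

## References

[1] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[2] P. Peng, E. Soljanin, and P. Whiting, "Diversity/parallelism trade-off in distributed systems with redundancy," *IEEE Trans. Inf. Theory*, 2022; arXiv:2010.02147.

[3] S. Saha, E. Soljanin, and P. Whiting, "On optimal batch size in coded computing," arXiv:2505.06199, 2025.

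[4] D.-J. Han, J.-y. Sohn, and J. Moon, "Coded distributed computing over packet erasure channels," arXiv:1901.03610, 2019.

[5] A. Thomasian, "Optimizing apportionment of redundancies in hierarchical RAID," *IEEE Reliability Society Newsletter*, 2022.

[6] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, 1956.

[7] S. Arigapudi, Y. Heller, and A. Schreiber, "Uniqueness of inflection points in binomial exceedance function compositions," arXiv:2507.22211, 2025.

[8] Turner and Conway, problem in *SIAM Rev.*, vol. 10, p. 107, 1968, as reported in [9].

[9] J. L. Brenner, "Some inequalities from switching theory," *Bull. Amer. Math. Soc.*, vol. 75, 1969.

[10] P. Humbert, B. Le Bars, A. Bellet, and S. Arlot, "Marginal and training-conditional guarantees in one-shot federated conformal prediction," arXiv:2405.12567, 2024.

[11] S. Karlin, *Total Positivity*, vol. I. Stanford Univ. Press, 1968.

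[12] W. R. van Zwet, *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam, 1964.

[13] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.

[14] L. Gordon, "A stochastic approach to the gamma function," *Amer. Math. Monthly*, vol. 101, 1994.
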